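\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\nni}{\mathrm{NNI}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ev}{\mathcal{E}}

\begin{document}

\title{\textbf{Nearest neighbor imputation for general parameter estimation under informative sampling}}
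\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest neighbor imputation fills in a missing survey item with the value reported by a similar respondent. In this article, we derive its asymptotic distribution for population means, proportions and quantiles when the sampling design is informative. The classical estimator is then inconsistent in general, and we give its bias explicitly. The bias disappears if the distance to each potential donor is multiplied by that donor's inclusion probability. The resulting rule is nonrandom, uses one donor, has no tuning parameter, and is root-$n$ asymptotically normal. Our limit theorem covers both rules, identifies the limiting variance, and requires only a second moment and no smoothness of the mean function. We also give a consistent replication variance estimator.
\end{abstract}

\section{Introduction}

Survey agencies often treat item nonresponse by copying the value of the respondent whose auxiliary information is closest to that of the nonrespondent. \citet{chen2000,chen2001} established consistency and jackknife variance estimation for this method, and \citet{shao2008} constructed confidence intervals for means and quantiles. \citet{yang2017} obtained root-$n$ asymptotic normality for a general class of finite population parameters, by matching on a scalar variable in which the mean function is Lipschitz continuous. Their variance is a limit, left unevaluated, of sums involving the numbers of matches. For independent and identically distributed data, \citet{abadie2006} evaluated this limit for a scalar covariate, \citet{chenhan2026} proved a limit theorem with explicit variance in any dimension, and \citet{galvao2026} treated quantiles. \citet{liu2026} analyzed imputation from a nonprobability sample with ignorable participation. These last four papers also assume a Lipschitz mean function.

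The arguments in this literature require that, given the covariates, a sampled donor behaves like a unit drawn from the population. This fails when the inclusion probabilities remain related to the study variable given the covariates, that is, when the design is informative. The theorems of \citet{yang2017} are stated without excluding such designs, and one is used in their simulation. However, their proof treats the sampling indicators and the numbers of matches as independent of the residuals, and Example \ref{eg:classical} below satisfies their assumptions while the estimator is inconsistent. For other imputation methods the problem is well recognized. \citet{rao1992} drew donors within cells with probabilities proportional to the sampling weights; see \citet{andridge2009} for the limitations of this approach. \citet{berg2016} studied model-based imputation when data are missing at random in the population. \citet{zeng2026} studied where survey weights should enter double score matching estimators of causal effects. We are not aware of a nearest neighbor rule with a single donor that has been shown to be root-$n$ consistent under informative sampling, assuming only missingness at random in the population.

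In this article, we prove a limit theorem for a family of donor rules that contains the classical one, and we show that one member of the family is valid under informative sampling. It multiplies each distance by the inclusion probability of the potential donor. A similar rescaling was used in classification by \citet{brown1979}, to compensate for class sample sizes that differ from the prior proportions. Our theorem extends Theorem 1 of \citet{yang2017} in three ways. The design may be informative; the Lipschitz and conditional moment conditions are replaced by a finite second moment; and the limiting variance is shown to exist and is evaluated. In exchange, the matching variable must have a density of bounded variation given the design variables. We show that this condition cannot simply be omitted, and that it is unnecessary in the noninformative Lipschitz case. For quantiles, root-$n$ consistency is proved and no longer assumed.

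\section{Basic Setup}

Let $\F_N=\{(z_i,x_i,y_i,\delta_i):i=1,\ldots,N\}$ consist of independent records from a fixed superpopulation. Here $z_i$ collects the design variables, $x_i$ the observed covariates, and $\delta_i$ indicates whether unit $i$ would report $y_i$. For a function $h$ of a record, write $h_i$ for its value at unit $i$, $\mu_h=N^{-1}\sum_{i=1}^Nh_i$ and $\|h\|=\{E(h^2)\}^{1/2}$. The parameters of interest are $\mu_g$, for a known function $g=g(y)$, and $\xi_N=\inf\{\xi:S_N(\xi)\ge0\}$, where $S_N(\xi)=\mu_{g_\xi}$ and $g_\xi(y)=s(y-\xi)$ for a known function $s$.

The sample $A$ has indicators $(I_1,\ldots,I_N)$, which are independent of $\F_N$ given $(z_1,\ldots,z_N)$. The variable $z$ may be related to $y$ and $\delta$ in any way, and may even contain them. Let $\pi_i=\pr(I_i=1\mid\F_N)$, and let $\hat\mu_{h,\HT}=N^{-1}\sum_{i\in A}\pi_i^{-1}h_i$ be the Horvitz--Thompson estimator. The sample splits into the respondents $A_R$ and the nonrespondents $A_M$, whom we also call recipients. Matching is based on a known scalar $m=m(x)\in[0,1]$.

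\begin{assumption}[Missing at random in the population]\label{as:mar}
$E\{g(y)\mid m,\delta\}=E\{g(y)\mid m\}$.
\end{assumption}

This follows from the assumptions of \citet{yang2017}, since their Lipschitz condition makes $E\{g(y)\mid x\}$ a function of $m$.

Fix a known function $\tau=\tau(z)$ that lies between two positive constants. Imputation is carried out as follows.
\begin{description}
\item[Step 1.] Give each $j\in A_M$ the donor
\begin{equation}
j(1)=\arg\min_{i\in A_R}\ \frac{\pi_i}{\tau(z_i)}\,|m_i-m_j|.\label{eq:rule}
\end{equation}
\item[Step 2.] Compute
\[
\hat\mu_{g,\nni}=\frac1N\sum_{i\in A}\frac1{\pi_i}\{\delta_ig(y_i)+(1-\delta_i)g(y_{i(1)})\}
\]
and $\hat\xi_\nni=\inf\{\xi:\hat S_\nni(\xi)\ge0\}$, where $\hat S_\nni(\xi)=\hat\mu_{g_\xi,\nni}$.
\end{description}
Ties have probability zero under our assumptions. If no donor is available, zero is imputed for $g$.

If $\pi_i$ is proportional to $\tau(z_i)$, then (\ref{eq:rule}) is the \emph{classical rule}. We call the choice $\tau=1$ the \emph{design-weighted rule}; it uses $z_i$ only through $\pi_i$. The intuition for it is that a respondent enters the sample with probability $\pi_i$ and then competes for recipients over a range proportional to $1/\pi_i$, so that the two factors cancel.

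\section{Main result}

Let $n\to\infty$ be the nominal, nonrandom sample size, and let $\var_p$ denote the variance given $\F_N$.

\begin{assumption}\label{as:design}
(i) For positive constants $C_1$ and $C_2$, $C_1\le N\pi_i/n\le C_2$ for all $i$; $n/N\to\gamma\in[0,1]$; and $\max_i|N\pi_i/n-b(z_i)|\to0$ in probability for a function $b$ with values in $[C_1,C_2]$.
(ii) For each $h$ with $\|h\|<\infty$, $E\{\var_p(\hat\mu_{h,\HT})\}=O(n^{-1})$, and the law of $n^{1/2}(\hat\mu_{h,\HT}-\mu_h)$ given $\F_N$ converges weakly, in probability, to $\N\{0,V_p(h)\}$ for a constant $V_p(h)\ge0$.
\end{assumption}

Part (ii) is the usual complete-data condition, imposed on every square integrable variable. It concerns linear estimators only. We make no further assumption on joint inclusion probabilities or on the selection algorithm.

\begin{assumption}\label{as:m}
Given $(z,\delta)$, $m$ has a right-continuous density $\varphi(t\mid z,\delta)$ whose total variation over $t\in\mathbb R$ is bounded by a constant. Moreover, $E\{\delta\varphi(t\mid z,\delta)\}$ is bounded away from zero on $[0,1)$.
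\end{assumption}

The conditional densities may have jumps and may vanish on parts of $[0,1]$, so stratification on $m$ is allowed. Let $f$ be the marginal density of $m$, and define
\begin{gather*}
q(t)=\pr(\delta=0\mid m=t),\quad \lambda(t)=E(\delta\tau\mid m=t),\quad \rho(t)=q(t)/\lambda(t),\\
\eta(t)=\frac{E(\delta\tau g\mid m=t)}{\lambda(t)},\quad e=g(y)-\eta(m),\quad \sigma^2(t)=\frac{E(\delta\tau e^2\mid m=t)}{\lambda(t)}.
\end{gather*}
The linear term of the estimator and its asymptotic bias will be
\[
\psi=\eta(m)+\delta\{1+\tau\rho(m)\}e,\qquad \Delta_g=E(\psi-g)=-E\{(1-\delta)e\}.
\]
We use the decomposition
\begin{equation}
n^{1/2}(\hat\mu_{g,\nni}-\mu_g-\Delta_g)=Z_g+n^{-1/2}R_g,\label{eq:dec}
\end{equation}
where $Z_g=n^{1/2}(\hat\mu_{\psi,\HT}-\mu_g-\Delta_g)$ and $R_g=n(\hat\mu_{g,\nni}-\hat\mu_{\psi,\HT})$. The second term is not negligible. We show that it is asymptotically normal, centered and independent of the first.

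Its variance is determined by the local configuration of the respondents. Let $\nu$ be a finite measure on marks $(a,e)$, with $a$ in a compact subset of $(0,\infty)$. Write $\nu(\phi)=\int\phi\,\de\nu$, and suppose that $\nu(ae)=0$. In a Poisson process of points $(v,a,e)$, $v\in\mathbb R$, with intensity $\de v\times\nu$, let $\epsilon(u)$ be the mark $e$ of the point minimizing $|v-u|/a$. Put
\[
J(\nu)=\int_{-\infty}^{\infty}E\{\epsilon(0)\epsilon(u)\}\,\de u-\frac{\nu(a^2e^2)}{\nu(a)^2},
\]
and define $\nu_t$ by $\nu_t(\phi)=E\{\delta b\,\phi(\tau/b,e)\mid m=t\}$, where $b=b(z)$. All proofs are in the Appendix.

\begin{theorem}\label{th:1}
Suppose that Assumptions \ref{as:design} and \ref{as:m} hold, and let $g$ be any measurable function with $E\{g(y)^2\}<\infty$. Then
\[
n^{1/2}(\hat\mu_{g,\nni}-\mu_g-\Delta_g)\to\N(0,V_g)
\]
in distribution, where $V_g=V_p(\psi)+\gamma\,\var(\psi-g)+V_g^e$ and
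\[
V_g^e=E\left\{\frac{1-\delta}{b}\,\sigma^2(m)+q(m)^2J(\nu_m)\right\}.
\]
For the design-weighted rule, Assumption \ref{as:mar} implies $\Delta_g=0$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose in addition that $\pi_i$ is proportional to $b(z_i)$. Then Theorem \ref{th:1} applies to the classical rule with $\tau=b$, and
\[
V_g^e=E\left[\sigma^2(m)\left\{\frac{1-\delta}{b}+\frac{q(m)\rho(m)}2\right\}\right].
\]
Under Assumption \ref{as:mar}, the classical estimator is consistent if and only if
\[
\Delta_g=E\left\{q(m)\frac{\cov(b,g\mid m,\delta=1)}{E(b\mid m,\delta=1)}\right\}=0.
\]
\end{corollary}

For simple random sampling with $\gamma=0$, and with $p=1-q(m)$, we obtain $V_g=\var\{\eta(m)\}+E[\sigma^2(m)\{1/p+(1/p-p)/2\}]$. This agrees with the formula of \citet{abadie2006}, which thus holds with no continuity of $\eta$ or $\sigma^2$.

We turn to $\xi_N$. Let $S(\xi)=E\{s(y-\xi)\}$.

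\begin{theorem}\label{th:2}
Suppose that Assumptions \ref{as:design} and \ref{as:m} hold, that $s$ is bounded and nonincreasing, and that $S(\xi_0)=0$ and $S'(\xi_0)>0$. Suppose also that $\Delta_{g_\xi}=0$ for $\xi$ near $\xi_0$, as is the case for the design-weighted rule if these $g_\xi$ satisfy Assumption \ref{as:mar}. Then
\[
n^{1/2}(\hat\xi_\nni-\xi_N)=-n^{1/2}\{\hat S_\nni(\xi_0)-S_N(\xi_0)\}/S'(\xi_0)+o_p(1),
\]
which converges in distribution to $\N(0,V_\xi)$, where $V_\xi=V_{g_{\xi_0}}/S'(\xi_0)^2$.
\end{theorem}

\begin{example}[Quantile estimation]
With $s(y-\xi)=I(y\le\xi)-\alpha$, $\hat\xi_\nni$ is the $\alpha$th weighted quantile of the completed sample. If $y$ and $\delta$ are independent given $m$, Theorem \ref{th:2} gives a Bahadur representation for the design-weighted rule whenever the distribution function of $y$ has a positive derivative at its $\alpha$th quantile.
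\end{example}

\begin{remark}[Other choices of $\tau$]
Suppose that $\pr(\delta=1\mid x,y)=p(x)$. Let $\tau$ be a function of $x$, appended to $z$, and suppose that Assumption \ref{as:m} holds for the enlarged $z$. If $E(g\mid x)$ is a function of $m$, or if $\tau$ is proportional to $\{1-p(x)\}/p(x)$, then $\eta(m)=E(g\mid m,\delta=0)$ and so $\Delta_g=0$. Thus (\ref{eq:rule}) can be doubly robust while matching on one scalar.
\end{remark}

Assumption \ref{as:m} fails if $m$ is a function of $z$. The next result shows that, for noninformative designs, every rule (\ref{eq:rule}) still has the limit described by \citet{yang2017}. Put $w_i=n/(N\pi_i)$ and $K_i=\sum_{j\in A_M}w_jI\{j(1)=i\}$.

\begin{proposition}\label{prop}
Suppose that Assumption \ref{as:design} holds, $\log N=O(\log n)$, $m$ has a bounded marginal density, and $\pr(\delta=1\mid z,x)$ is bounded away from zero. Suppose that $E(g\mid z,x,\delta)=\eta(m)$ with $\eta$ Lipschitz, and that $E(|g|^{2+\varepsilon}\mid z,x,\delta)$ is bounded for some $\varepsilon>0$. Let $d_i=I_i\delta_i(w_i+K_i)-n/N$. If $n^{-1}\sum_{i=1}^Nd_i^2\,\var(g_i\mid z_i,x_i,\delta_i)$ converges in probability to a constant $V$, then $n^{1/2}(\hat\mu_{g,\nni}-\mu_g)\to\N\{0,V_p(\eta)+V\}$ in distribution.
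\end{proposition}

\section{Replication variance estimation}\label{sec:rep}

For values $(h_i:i\in A)$, let $\hat V_\rep(h)=\sum_kc_k(\sum_{i\in A}\omega_i^{(k)}h_i-\hat\mu_{h,\HT})^2$ be the complete-data replication variance estimator, with factors $c_k\ge0$ and replication weights $\omega_i^{(k)}$. Like \citet{otsu2017} and \citet{yang2017}, we apply it to pseudo observations. We estimate $V_g^e$ separately, because under informative sampling the residuals of neighboring donors need not be uncorrelated.

Divide $[0,1)$ into $B$ intervals of equal length, called cells, such that $L=n/B$ satisfies
\begin{equation}
L/\log n\to\infty,\qquad L/n^{1/2}\to0.\label{eq:L}
\end{equation}
\begin{description}
\item[Step 1.] With sums taken over the sample units in the cell containing $t$, let $\hat\eta(t)=\sum\delta_iw_i\tau_ig_i/\sum\delta_iw_i\tau_i$ and $\hat\rho(t)=\sum(1-\delta_i)w_i/\sum\delta_iw_i\tau_i$. Set $\hat\psi_i=\hat\eta(m_i)+\delta_i\{1+\tau_i\hat\rho(m_i)\}\{g_i-\hat\eta(m_i)\}$.
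\item[Step 2.] Scramble each cell $\beta$: join its endpoints to form a circle, give its sample units independent uniform positions $m_i^*$, and apply (\ref{eq:rule}) within the cell using circular distance. Let $T_\beta^*$ be the sum, over the recipients $j$ in the cell, of $w_j$ times the imputed value of $g$.
\item[Step 3.] Repeat Step 2 independently to obtain $T_\beta^{**}$, and compute
\[
\hat V_g=n\hat V_\rep(\hat\psi)+\hat V_g^e,\qquad \hat V_g^e=\frac1{2n}\sum_{\beta=1}^B(T_\beta^*-T_\beta^{**})^2.
\]
\item[Step 4.] For $\xi_N$, let $\hat S'=n^{1/2}\{\hat S_\nni(\hat\xi_\nni+n^{-1/2})-\hat S_\nni(\hat\xi_\nni-n^{-1/2})\}/2$, and compute $\hat V_\xi=\hat V_g/(\hat S')^2$ with $g=g_{\hat\xi_\nni}$.
\end{description}
The cells play no part in the point estimators.

\begin{theorem}\label{th:3}
Suppose that $\gamma=0$, that $n\hat V_\rep(\psi)\to V_p(\psi)$ in probability, and that, for a constant $C$, with probability tending to one $\hat V_\rep(h)\le Cn^{-2}\sum_{i\in A}h_i^2$ for all $h$. Under the conditions of Theorem \ref{th:1}, $\hat V_g\to V_g$ in probability. Under those of Theorem \ref{th:2}, with $\psi$ defined from $g_{\xi_0}$, $\hat V_\xi\to V_\xi$ in probability.
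\end{theorem}

The upper bound on $\hat V_\rep$ holds, for instance, for the delete-one jackknife.

\section{Examples}

We give three exact calculations. In each, $g(y)=y$, and $x=m$, $\delta$ and $y$ are independent with the Uniform$[0,1]$, Bernoulli$(1/2)$ and Bernoulli$(\theta)$ distributions. The mean function is constant and the data are missing completely at random. Put $\vartheta=2\theta/(1+\theta)$.

\begin{example}[The classical rule]\label{eg:classical}
Take $z=y$ and Poisson sampling with $\pi_i=(1+y_i)/4$. Assumptions 1--3 of \citet{yang2017} hold, and so do ours. Corollary \ref{cor} gives $\Delta_g=(\vartheta-\theta)/2$. For $\theta=1/2$ the classical estimator converges to $7/12$, whereas the design-weighted estimator converges to $1/2$ at the root-$n$ rate.
\end{example}

\begin{example}[Reweighting a fixed number of neighbors]
Take $z=(y,\delta)$ and Poisson sampling with $\pi_i=(1+\delta_iy_i)/4$. Suppose that one imputes a fixed function of the recipient's inclusion probability and of the outcomes and inclusion probabilities of its $M$ nearest respondents in the ordinary distance, such as their weighted mean. These outcomes are independent Bernoulli$(\vartheta)$ variables, so the expected imputed value is a polynomial $P(\vartheta)$ of degree at most $M$. The estimator is bounded, so consistency requires $P(\vartheta)=\theta=\vartheta/(2-\vartheta)$. This holds for at most $M+1$ values of $\theta$. The design-weighted rule is consistent for every $\theta$.
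\end{example}

\begin{example}[The role of Assumption \ref{as:m}]
Let $\theta=1/2$ and $z=(m,y,\delta)$. Sort the units with $\delta=y=1$ by $m$ and group them into consecutive pairs; every remaining unit is a cluster by itself. Select clusters independently with probability $n/N\to0$. Assumption \ref{as:design} holds with $b=1$ and $V_p(h)=E\{(1+\delta y)h^2\}$: use Lindeberg's theorem for continuous $h$, and then approximate, since $nE\{\var_p(\hat\mu_{h,\HT})\}\le2\|h\|^2$. Rank the clusters of respondents by their distance from a recipient. The fraction of pairs among the first $k$ tends to $1/3$ as $k\to\infty$, and the donor's cluster has an independent geometric rank with mean $N/n\to\infty$. Hence $E(\hat\mu_{g,\nni})\to1/4+1/6\ne1/2$ for $\tau=1$.
\end{example}

\section{Discussion}

We have taken $m$ and $\tau$ to be known and the weights to be of comparable size. Theorem \ref{th:2} is restricted to monotone estimating functions, and Theorem \ref{th:3} to negligible sampling fractions. Relaxing these restrictions, and comparing the two rules in finite samples, are left for future work.

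\section*{Appendix}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}

We first condition on the design and bound the mean and variance of $R_g$. We then couple the sample with its scrambled version, in which the cells are conditionally independent. The comparison is made through the effect of deleting one unit, an idea taken from the stabilization method of \citet{penrose2001}.

\section{Preliminary results}

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $N$, and they depend on $g$ only where $g$ is assumed bounded. Put $a_i=w_i\tau_i$, which lies in a fixed interval $[\underline a,\bar a]\subset(0,\infty)$, and $\Gamma=\bar a/\underline a$. The \emph{score} of respondent $i$ at $u$ is $|m_i-u|/a_i$. The smallest score at $m_j$ belongs to $j(1)$; let $j(2)$ have the second smallest. Then
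\[
R_g=T-\sum_{i\in A}w_i\psi_i^0,\qquad T=\sum_{j\in A_M}w_jg_{j(1)}=\sum_{i\in A_R}K_ig_i,
\]
where $\psi^0=\psi-\delta g=(1-\delta)\eta(m)+\delta\tau\rho(m)e$. Assumption \ref{as:m} gives $\varphi\le C$, $c\le f\le C$ and $\lambda\ge c$. Hence $\|\eta(m)\|+\|e\|+\|\psi\|\le C\|g\|$.

The maps $h\mapsto n^{1/2}\{\hat\mu_{h,\HT}-E(h)\}$ are bounded linear operators between $L_2$ spaces, and are pointwise bounded by Assumption \ref{as:design}(ii). The uniform boundedness principle gives the first of the following bounds, and Assumption \ref{as:design}(i) gives the second:
\begin{equation}
E[\{\hat\mu_{h,\HT}-E(h)\}^2]\le C\|h\|^2/n,\qquad E\sum_{i\in A}|h_i|\le CnE|h|.\label{eq:HT}
\end{equation}

Let $\G$ be generated by all $(z_i,\delta_i,I_i)$, and let the subscript $\G$ indicate conditioning on it. Given $\G$, the sets $A_R,A_M$ and the numbers $w_i,a_i$ are fixed, the pairs $(m_i,y_i)$ are independent, and $m_i$ has density $\varphi_i=\varphi(\cdot\mid z_i,\delta_i)$. The functions
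\[
\hat f_0(t)=\frac1n\sum_{j\in A_M}w_j\varphi_j(t),\qquad \hat f_1(t)=\frac1n\sum_{i\in A_R}a_i\varphi_i(t)
\]
are Horvitz--Thompson estimators with means $f(t)q(t)$ and $f(t)\lambda(t)$. Write $\varphi$ as a difference of two uniformly bounded nondecreasing functions of $t$. By (\ref{eq:HT}), the corresponding two parts of $\hat f_1$ and their left limits converge in probability at each $t$. By monotonicity they converge uniformly, as in the Glivenko--Cantelli theorem. Also $n^{-1}\sum_{i\in A}w_i\to1$ in probability. Thus, for suitable constants, the event
\[
\Ev_N=\Big\{|A|\le Cn,\ \inf_{0\le t<1}\hat f_1(t)\ge c\Big\}\in\G
\]
has probability tending to one. All statements conditional on $\G$ are made on $\Ev_N$.

For a statistic $F$, let $D_iF$ be $F$ minus its value after unit $i$ is deleted, the other weights being unchanged. We use the Efron--Stein inequality \citep[Section 3.1]{blm2013}: if $F$ is a function of independent variables and $F_i$ does not depend on the $i$th, then $\var(F)\le\sum_iE\{(F-F_i)^2\}$. We also use the following consequence of telescoping, valid for $p_l\in[0,1]$:
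\begin{equation}
0\le\exp\Big(-\sum p_l\Big)-\prod(1-p_l)\le2\exp\Big(-\sum p_l\Big)\sum p_l^2.\label{eq:prod}
\end{equation}

\begin{lemma}\label{lem:var}
(i) $\var_\G(T)\le C\sum_{i\in A_R}E_\G(g_i^2)$. (ii) If $g$ is bounded, $E_\G\{(D_iT)^4\}\le C$. (iii) Given $\G$, the probability that respondent $i$ serves a recipient at distance more than $M/n$ is at most $C\exp(-cM)$.
\end{lemma}

\begin{proof}
If $k\in\{j(1),j(2)\}$, at most one respondent is closer to $m_j$ than $|m_k-m_j|/\Gamma$. The expected number of respondents within $r\le1$ of any point of $[0,1]$ is at least $cnr$. Hence, given $\G$ and the data of at most five units that include $j$ and $k$, Chernoff's inequality bounds the probability of $k\in\{j(1),j(2)\}$ by
\begin{equation}
C\exp(-cn|m_j-m_k|).\label{eq:void}
\end{equation}
For an intersection of up to four such events, we may use the product of the bounds with a smaller $c$, because a minimum is at most a geometric mean. Integrating a factor (\ref{eq:void}) over the position of one of its units, and summing over that unit, gives at most $C$.

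We have $D_jT=w_jg_{j(1)}$ for a recipient and $D_iT=\sum_{j:j(1)=i}w_j(g_i-g_{j(2)})$ for a respondent. By the Cauchy--Schwarz inequality, $\sum_{i\in A}(D_iT)^2\le C\sum_{k\in A_R}Q_kg_k^2$, where $Q_k$ counts the triples $(j,i,j')$ with $j(1)=j'(1)=i$ and $k\in\{j(1),j(2)\}$. Apply (\ref{eq:void}) to the pairs $(j,k)$, $(j,i)$ and $(j',i)$. Integrate and sum over $j'$ unless $j'=j$, then over $i$ unless $i=k$, and then over $j$. This gives $E_\G(Q_k\mid m_k,y_k)\le C$, and (i) follows from the Efron--Stein inequality. Counting quadruples of recipients served by $i$ in the same way gives (ii). Integrating (\ref{eq:void}) over distances above $M/n$ gives (iii).
\end{proof}

The next lemma replaces the usual Lipschitz bound on the matching discrepancy.

\begin{lemma}\label{lem:mean}
$E\{I(\Ev_N)|E_\G(R_g)|\}\le C\min(n^{1/2}\|g\|,\sup|g|)$.
\end{lemma}

\begin{proof}
Fix $i\in A_R$ and $t\in[0,1)$. Writing the position of a recipient as $u=t+a_ir/n$, we have
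\[
\kappa_i(t):=E_\G(K_i\mid m_i=t,y_i)=a_i\int_{-\infty}^\infty\hat f_0(u)\prod_{l\in A_R\setminus\{i\}}(1-p_l)\,\de r,
\]
where $p_l=\pr_\G(|m_l-u|<a_l|r|/n)\le C|r|/n$. The measure $n^{-1}\sum_{l\in A}|\de\varphi_l|$ has total mass at most $C$. Let $\Omega_r(t)$ be its mass on $[t-2\bar a|r|/n,\,t+2\bar a|r|/n]$. Then
\[
|\hat f_0(u)-\hat f_0(t)|\le C\Omega_r(t),\qquad \Big|\sum_{l\in A_R}p_l-2|r|\hat f_1(t)\Big|\le C|r|\Omega_r(t).
\]
If $\hat f_0(u)\ne0$, then $u\in[0,1]$ and $|r|\le Cn$, so $\sum_{l\in A_R}p_l\ge c|r|$. By (\ref{eq:prod}), the product then differs from $\exp\{-2|r|\hat f_1(t)\}$ by at most $C\exp(-c|r|)\{n^{-1}+\Omega_r(t)\}$, polynomial factors in $r$ being absorbed by decreasing $c$. With $\tilde\rho=\hat f_0/\hat f_1$, it follows that
\[
|\kappa_i(t)-a_i\tilde\rho(t)|\le\zeta(t):=C\int\exp(-c|r|)\{n^{-1}+\Omega_r(t)\}\,\de r.
\]
Here $\zeta\le C$. Also $\int_0^1\zeta\le C/n$, because $\int\Omega_r(t)\,\de t\le C|r|/n$. Thus $\sum_{i\in A_R}E_\G\{\zeta(m_i)+\zeta(m_i)^2\}\le C$, and
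\begin{equation}
\Big|E_\G(T)-\sum_{i\in A_R}a_iE_\G\{\tilde\rho(m_i)g_i\}\Big|\le C\min\Big[\Big\{\sum_{i\in A_R}E_\G(g_i^2)\Big\}^{1/2},\ \sup|g|\Big].\label{eq:m1}
\end{equation}

Next, $\sum_{i\in A_R}a_iE_\G\{\tilde\rho(m_i)\eta(m_i)\}=n\int\hat f_0\eta=\sum_{j\in A_M}w_jE_\G\{\eta(m_j)\}$. Therefore
\begin{equation}
\sum_{i\in A_R}a_iE_\G\{\tilde\rho(m_i)g_i\}-\sum_{i\in A}w_iE_\G(\psi_i^0)=n\int_0^1\{\tilde\rho(t)-\rho(t)\}\hat\mu_{H_t,\HT}\,\de t,\label{eq:m2}
\end{equation}
where $H_t=\delta\tau\varphi(t\mid z,\delta)E(e\mid z,\delta,m=t)$. By the definition of $\eta$, $E(H_t)=0$ for almost all $t$, and $\int\|H_t\|^2\de t\le C\|g\|^2$. On $\Ev_N$, $|\tilde\rho-\rho|\le C(|\hat f_0-fq|+|\hat f_1-f\lambda|)$. By (\ref{eq:HT}) and the Cauchy--Schwarz inequality, the expected absolute value of (\ref{eq:m2}) on $\Ev_N$ is at most $C\|g\|$. Taking expectations in (\ref{eq:m1}) and using (\ref{eq:HT}) completes the proof.
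\end{proof}

Lemmas \ref{lem:var} and \ref{lem:mean} and (\ref{eq:HT}) give, uniformly in $g$,
\begin{equation}
E|Z_g|+E\{I(\Ev_N)n^{-1/2}|R_g|\}\le C\|g\|.\label{eq:cont}
\end{equation}

\begin{lemma}\label{lem:J}
$V_g^e$ is well defined and is continuous in $g$ with respect to $\|\cdot\|$.
\end{lemma}

\begin{proof}
Consider the Poisson process with $\nu=\nu_t$, for which $\nu(a)=\lambda(t)\ge c$ and $\nu(ae)=0$. By the mapping theorem, the scores at $u$ and their marks form a Poisson process with intensity $2a\,\de r\times\nu$. So the smallest score $U(u)$ is exponential with rate $2\nu(a)$ and is independent of $\epsilon(u)$, which has mean zero and variance $\sigma^2(t)$. The two variables $\epsilon(v)I\{U(v)<|u|/(2\bar a)\}$, $v\in\{0,u\}$, have mean zero and depend on disjoint intervals. Each is within $\sigma(t)\exp(-c|u|)$ of $\epsilon(v)$ in $L_2$. Hence $|E\{\epsilon(0)\epsilon(u)\}|\le2\sigma^2(t)\exp(-c|u|)$, and $|J(\nu_t)|\le C\sigma^2(t)$. Thus $V_g^e$ is a quadratic form in $g$ bounded by $C\|g\|^2$.
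\end{proof}

\section{The scrambled sample}

Fix cells satisfying (\ref{eq:L}). Let $\Ev_N'$ be the event that $\Ev_N$ occurs and every cell has at least $cL$ respondents and at most $CL$ sample units. For suitable constants, Chernoff's inequality and a union bound give $\pr_\G(\Ev_N')\to1$ uniformly on $\Ev_N$. Put $T^*=\sum_\beta T_\beta^*$, and let $E_*$ and $\var_*$ refer to the uniform positions, with the contents of the cells fixed. On $\Ev_N'$, the proof of Lemma \ref{lem:var}(i) applies to each circle, rescaled to unit length, with $L$ in place of $n$. It gives
\begin{equation}
\var_*(T_\beta^*)\le C\sum_{i\in A_R\text{ in cell }\beta}g_i^2.\label{eq:cellvar}
\end{equation}

\begin{lemma}\label{lem:cell}
Let $g$ be bounded. Consider one cell with at least $cL$ respondents, indexed by $i,k,l$, and at most $CL$ units in all, the recipients being indexed by $j$. Let $\hat\eta$ and $\hat\rho$ be the values for this cell from Section \ref{sec:rep}.

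(i) Uniformly, $E_*(D_jT_\beta^*)=w_j\hat\eta+O(L^{-1})$ and $E_*(D_iT_\beta^*)=a_i\hat\rho(g_i-\hat\eta)+O(L^{-1})$.

(ii) Suppose that, along a deterministic sequence of such cells with $L\to\infty$, $L^{-1}\sum w_j\to W_1$, $L^{-1}\sum w_j^2\to W_2$, and the measure with mass $1/L$ at each $(a_i,g_i-\hat\eta)$ converges weakly to $\nu$. Then
\[
L^{-1}\var_*(T_\beta^*)\to W_2\,\nu(ae^2)/\nu(a)+W_1^2J(\nu).
\]
\end{lemma}

\begin{proof}
Rescale the circle to length $L$. Put $a_+=\sum a_i$, $w_+=\sum w_j$ and $p_l=2a_lr/L$. The scores at a fixed point are independent, and that of $l$ is uniform on $[0,L/(2a_l)]$. Let $P_i$ be the probability that $i$ ranks first, and $P_{ik}$ the probability that $i$ ranks first and $k$ second. Up to errors exponentially small in $L$,
\[
P_i=\int_0^{L/(4\bar a)}\frac{2a_i}L\prod_{l\ne i}(1-p_l)\,\de r,\qquad P_{ik}=\int_0^{L/(4\bar a)}\frac{4a_ia_kr}{L^2}\prod_{l\ne i,k}(1-p_l)\,\de r.
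\]
By (\ref{eq:prod}), both products equal $\exp(-2a_+r/L)+O\{L^{-1}\exp(-cr)\}$. Hence $P_i=a_i/a_++O(L^{-2})$ and $P_{ik}=a_ia_k/a_+^2+O(L^{-3})$. Part (i) follows, because its two expectations are $w_j\sum_iP_ig_i$ and $w_+\sum_{k\ne i}P_{ik}(g_i-g_k)$.

For (ii), replace $g_i$ by $\hat e_i=g_i-\hat\eta$. This shifts $T_\beta^*$ by a constant and makes $\sum a_i\hat e_i=0$. Let $U_L(u)$ be the smallest score at $u$, let $\epsilon_L(u)$ be the value $\hat e_i$ of the winner, and put $C_L(u)=E_*\{\epsilon_L(0)\epsilon_L(u)\}$. The expansion of $P_i$ gives $E_*(T_\beta^*)=O(1)$ and $C_L(0)\to\nu(ae^2)/\nu(a)$. Also
\[
L^{-1}E_*\{(T_\beta^*)^2\}=\frac{\sum w_j^2}{L}C_L(0)+\frac{w_+^2-\sum w_j^2}{L^2}\int_{-L/2}^{L/2}C_L(u)\,\de u.
\]
It remains to show that the integral tends to $J(\nu)$.

On bounded intervals the marked respondents converge in distribution to the Poisson process with intensity $\de v\times\nu$, by the law of rare events. The limit has no ties, and $U_L(u)$ exceeds $r$ with probability at most $\exp(-cr)$. Therefore $C_L(u)\to E\{\epsilon(0)\epsilon(u)\}$ for each $u$.

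Split $C_L=C_L'+C_L''$, where $C_L'(u)$ is the contribution of the event $U_L(0)+U_L(u)<|u|/(2\bar a)$. Then $|C_L''(u)|\le C\exp(-c|u|)$. If $r=r_1+r_2<|u|/(2\bar a)$, the arcs of radii $\bar ar_1$ around $0$ and $\bar ar_2$ around $u$ are disjoint. So on this event the two winners differ, and the joint density that $i$ wins at $0$ with score $r_1$ and $k$ wins at $u$ with score $r_2$ is $4a_ia_kL^{-2}\prod_{l\ne i,k}(1-p_l)$. Hence $C_L'(u)=\int_0^{|u|/(2\bar a)}\chi_L(r)\,\de r$, where
\[
\chi_L(r)=\frac{4r}{L^2}\prod_l(1-p_l)\left\{\Big(\sum_i\frac{a_i\hat e_i}{1-p_i}\Big)^2-\sum_i\frac{a_i^2\hat e_i^2}{(1-p_i)^2}\right\}.
\]
Here $p_i\le1/2$, and the first sum is $O(r)$ because $\sum a_i\hat e_i=0$. Thus $|L\chi_L(r)|\le C\exp(-cr)$ and $L\chi_L(r)\to-4r\exp\{-2\nu(a)r\}\nu(a^2e^2)$. By dominated convergence,
\[
\int_{-L/2}^{L/2}C_L'(u)\,\de u=\int_0^{L/(4\bar a)}(L-4\bar ar)\chi_L(r)\,\de r\to-\frac{\nu(a^2e^2)}{\nu(a)^2}.
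\]
Since $C_L'(u)=O(L^{-1})$, dominated convergence also gives $\int C_L''\to\int E\{\epsilon(0)\epsilon(u)\}\,\de u$.
\end{proof}

Let $\eta^B$ and $\rho^B$ be the averages of $\eta$ and $\rho$ over cells, and let $\psi^B$ be $\psi$ with these substituted. For bounded $g$, $\|\psi^B-\psi\|\to0$, because cell averages converge in $L_2[0,1]$.

\begin{lemma}\label{lem:all}
For bounded $g$, $n^{-1}\sum_{i\in A}(\hat\psi_i-\psi_i)^2\to0$ and $n^{-1}\var_*(T^*)\to V_g^e$ in probability.
\end{lemma}

\begin{proof}
For bounded $h$, let $\hat h(t)=L^{-1}\sum w_ih_i$, summed over the sample units in the cell $\beta(t)$ containing $t$. Apply (\ref{eq:HT}) to $h$ times the indicator of each cell. The integrated variance of $\hat h$ is then at most $C\|h\|^2/L$, and its mean is the cell average of $f(t)E(h\mid m=t)$. So
\begin{equation}
E\int_0^1\{\hat h(t)-f(t)E(h\mid m=t)\}^2\de t\to0.\label{eq:local}
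\end{equation}
On $\Ev_N'$, $\hat\eta$ and $\hat\rho$ are bounded ratios of such functions, with denominators bounded away from zero. They therefore converge to $\eta$ and $\rho$ in $L_2[0,1]$, in probability. On the same event,
\[
n^{-1}\sum_{i\in A}(\hat\psi_i-\psi_i^B)^2\le C\int_0^1\{(\hat\eta-\eta^B)^2+(\hat\rho-\rho^B)^2\}.
\]
The first claim follows by applying the second bound of (\ref{eq:HT}) to $(\psi^B-\psi)^2$.

Now use (\ref{eq:local}) with $h=1-\delta$, $h=(1-\delta)/b$ and $h=\delta b\,\phi(\tau/b,g)$, where $\phi$ ranges over a countable dense set of continuous functions on the compact space of marks. By Assumption \ref{as:design}(i), the hypotheses of Lemma \ref{lem:cell}(ii) hold for $\beta(t)$ in measure, with respect to $\pr\times\de t$, with
\[
W_1=f(t)q(t),\qquad W_2=f(t)E\{(1-\delta)/b\mid m=t\},\qquad\nu=f(t)\nu_t.
\]
Passing to subsequences that converge almost everywhere shows that its conclusion also holds in measure. By rescaling the line, $J\{f(t)\nu_t\}=J(\nu_t)/f(t)$. Finally, $n^{-1}\var_*(T^*)=\int_0^1L^{-1}\var_*(T^*_{\beta(t)})\,\de t$, and the integrand is bounded on $\Ev_N'$ by (\ref{eq:cellvar}). The second claim follows by bounded convergence.
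\end{proof}

Let $\Hc$ be generated by $\G$, the values $g_i$, and the cells containing the $m_i$, for $i=1,\ldots,N$.

\begin{lemma}\label{lem:couple}
Let $g$ take finitely many values. The positions $m_i^*$ can be constructed so that, given $\Hc$, they are independent and uniform on their cells, and
\[
R_g=T^*-E_*(T^*)+o_p(n^{1/2}).
\]
\end{lemma}

\begin{proof}
Since $g$ takes finitely many values, $m$ has a density $\tilde\varphi$ given $(z,\delta,g)$. Given $(z_i,\delta_i,g_i)$ and the cell of $m_i$, couple $m_i$ maximally with a uniform variable $m_i^*$ on that cell, using independent auxiliary randomness for each $i$. Then $\pr(m_i^*\ne m_i)=E\int|\tilde\varphi-\tilde\varphi^B|/2\to0$, where $\tilde\varphi^B$ is the cell average of $\tilde\varphi$. Given $\G$, the triples $(m_i,m_i^*,g_i)$ are independent, and the density of $m_i^*$ is the cell average of $\varphi_i$. Hence (\ref{eq:void}) and Lemma \ref{lem:var}(ii)--(iii) hold for $T^*$ as well, with circular distances.

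The difference $R_g-\{T^*-E_*(T^*)\}$ has conditional mean $E_\G(R_g)=O_p(1)$, by Lemma \ref{lem:mean}. It therefore suffices to show that
\begin{equation}
\var_\G(T-T^*)=o_p(n),\qquad\var_\G\Big\{E_*(T^*)-\sum_{i\in A}w_i\psi_i^0\Big\}=o_p(n).\label{eq:two}
\end{equation}

Fix $M\ge1$ and $i\in A$, and let $O_i$ be the closed interval with center $m_i$ and radius $(1+2\Gamma)M/n$. Consider the following conditions:
\begin{description}
\item[(a)] $O_i$ lies within one cell;
\item[(b)] $m_k=m_k^*$ for every $k\in A$ with $m_k\in O_i$ or $m_k^*\in O_i$;
\item[(c)] a respondent other than $i$ lies within $M/n$ of $m_i$;
\item[(d)] in neither scheme does $i$ serve a recipient at distance more than $M/n$.
\end{description}
Under (a)--(c), a recipient within $M/n$ of $m_i$ has its donor in $O_i$, in both schemes and whether or not $i$ is available as a donor. The two configurations coincide on $O_i$, and so do the relevant distances. Together with (d), this gives $D_iT=D_iT^*$. Because $m_i$ has a bounded density and is independent of the other units,
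\[
\frac1n\sum_{i\in A}\pr_\G(D_iT\ne D_iT^*)\le C\Big\{\frac ML+\frac Mn\sum_{k\in A}\pr_\G(m_k\ne m_k^*)+\exp(-cM)\Big\}.
\]
The middle term tends to zero in mean by (\ref{eq:HT}), and $M$ is arbitrary, so the left side is $o_p(1)$. The fourth moment bounds and the Cauchy--Schwarz inequality give $\sum_{i\in A}E_\G\{(D_iT-D_iT^*)^2\}=o_p(n)$. The first part of (\ref{eq:two}) follows from the Efron--Stein inequality.

By the same inequality, the second variance in (\ref{eq:two}) is at most
\[
\sum_{i\in A}E_\G[\{E_*(D_iT^*)-w_i\psi_i^0\}^2].
\]
On $\Ev_N'$, Lemma \ref{lem:cell}(i) shows that the term in braces is $w_i(\hat\psi_i-\psi_i)+O(L^{-1})$, which is bounded. This event contributes $o_p(n)$, by Lemma \ref{lem:all} and bounded convergence. Its complement contributes at most $Cn\{1-\pr_\G(\Ev_N')\}^{1/2}=o(n)$, by the fourth moment bound.
\end{proof}

\section{Proofs for Theorem \ref{th:1} and Corollary \ref{cor}}

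Write $Z_g=n^{1/2}(\hat\mu_{\psi,\HT}-\mu_\psi)+n^{1/2}(\mu_\psi-\mu_g-\Delta_g)$. Apply Assumption \ref{as:design}(ii) to the first term, given $\F_N$, and the ordinary central limit theorem to the second. This gives $Z_g\to\N\{0,V_p(\psi)+\gamma\var(\psi-g)\}$ in distribution. By (\ref{eq:dec}), it remains to prove that, for every real $u$,
\begin{equation}
E\exp\{\mathrm iu(Z_g+n^{-1/2}R_g)\}-\exp(-u^2V_g^e/2)\,E\exp(\mathrm iuZ_g)\to0.\label{eq:cf}
\end{equation}

First let $g$ take finitely many values. By (\ref{eq:HT}), $Z_g$ differs by $o_p(1)$ from the $\Hc$-measurable variable $n^{1/2}\{\hat\mu_{\psi^B,\HT}-E(\psi^B)-\mu_g+E(g)\}$. Given $\Hc$, the variables $T_\beta^*-E_*(T_\beta^*)$ are independent and centered, and on $\Ev_N'$ they are bounded by $CL=o(n^{1/2})$. By Lindeberg's theorem and Lemma \ref{lem:all}, the conditional characteristic function of $n^{-1/2}\{T^*-E_*(T^*)\}$ converges in probability to $\exp(-u^2V_g^e/2)$. With Lemma \ref{lem:couple}, this proves (\ref{eq:cf}).

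Functions with finitely many values are dense in $L_2$, and $Z_g$ and $R_g$ are linear in $g$. Hence (\ref{eq:cont}) and Lemma \ref{lem:J} extend (\ref{eq:cf}) to all square integrable $g$. If $\tau=1$, then $\eta(m)=E(g\mid m,\delta=1)$, so Assumption \ref{as:mar} gives $E\{(1-\delta)e\}=0$. This proves Theorem \ref{th:1}.

If $\tau=b$, then $a=1$ under $\nu_t$, and the marks $e$ are centered and independent of the positions. So $\int E\{\epsilon(0)\epsilon(u)\}\,\de u$ is $\sigma^2(t)$ times the mean length of the Voronoi interval containing $0$. A typical Voronoi interval has a gamma length with shape $2$ and rate $2\lambda(t)$, whose size-biased mean is $3/\{2\lambda(t)\}$. Thus $J(\nu_t)=\sigma^2(t)/\{2\lambda(t)\}$. The formula for $\Delta_g$ follows from $\eta(m)=E(bg\mid m,\delta=1)/E(b\mid m,\delta=1)$.

\section{Proof for Theorem \ref{th:2}}

We invert a monotone function, in the manner of \citet{ghosh1971}. Fix $u$, and put $\xi=\xi_0+un^{-1/2}$ and $g=g_\xi-g_{\xi_0}$. As $s$ is bounded and monotone, $\|g\|^2\le C|S(\xi)|\to0$. Also $\Delta_g=0$ for large $n$, and $n^{1/2}E(g)\to uS'(\xi_0)$. By (\ref{eq:dec}), (\ref{eq:cont}) and Chebyshev's inequality,
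\begin{equation}
n^{1/2}\{F(\xi_0+un^{-1/2})-F(\xi_0)\}\to uS'(\xi_0)\label{eq:lin}
\end{equation}
in probability, both for $F=\hat S_\nni$ and for $F=S_N$. Since $F$ is nondecreasing, the convergence is uniform over bounded sets of $u$. By Theorem \ref{th:1}, $u_F=-n^{1/2}F(\xi_0)/S'(\xi_0)$ is $O_p(1)$. So, for each $\varepsilon>0$, with probability tending to one $F(\xi_0+un^{-1/2})$ is negative at $u=u_F-\varepsilon$ and positive at $u=u_F+\varepsilon$. Hence $n^{1/2}[\inf\{\xi:F(\xi)\ge0\}-\xi_0]=u_F+o_p(1)$. Subtract the two expansions and apply Theorem \ref{th:1} to $g_{\xi_0}$.

\section{Proof for Theorem \ref{th:3}}

We work on $\Ev_N'$. We have $E_*(\hat V_g^e)=n^{-1}\var_*(T^*)$. For bounded $g$, $|T_\beta^*|\le CL$, so (\ref{eq:cellvar}) gives $\var_*(\hat V_g^e)\le CL^2/n\to0$. By Lemma \ref{lem:all},
\begin{equation}
\hat V_g^e\to V_g^e,\qquad n^{-1}\sum_{i\in A}(\hat\psi_i-\psi_i)^2\to0\label{eq:ve}
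\end{equation}
in probability. The values $\hat\psi_i$ are linear in $g$, and $(\hat V_g^e)^{1/2}$ is a seminorm in $g$. For every $g$, even one chosen from the data, (\ref{eq:cellvar}) and Jensen's inequality within cells give
\begin{equation}
E_*(\hat V_g^e)+n^{-1}\sum_{i\in A}\hat\psi_i^2\le Cn^{-1}\sum_{i\in A}g_i^2.\label{eq:semi}
\end{equation}
Truncation, with (\ref{eq:HT}) and Lemma \ref{lem:J}, therefore extends (\ref{eq:ve}) to square integrable $g$. Because $\hat V_\rep^{1/2}$ is a seminorm and $n\hat V_\rep(\hat\psi-\psi)=o_p(1)$, we obtain $\hat V_g\to V_g$ in probability.

For $g=g_{\hat\xi_\nni}-g_{\xi_0}$ and any $\varepsilon>0$, with probability tending to one $|g|\le g_{\xi_0+\varepsilon}-g_{\xi_0-\varepsilon}$. By (\ref{eq:HT}), the right side of (\ref{eq:semi}) is then $o_p(1)$. So replacing $\xi_0$ by $\hat\xi_\nni$ does not change the limit of $\hat V_{g_{\xi_0}}$. Finally, $\hat S'\to S'(\xi_0)$ in probability, by the uniform version of (\ref{eq:lin}).

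\section{Proof for Proposition \ref{prop}}

We start from the decomposition of \citet{yang2017},
\[
\hat\mu_{g,\nni}-\mu_g=(\hat\mu_{\eta,\HT}-\mu_\eta)+\frac1n\sum_{i=1}^Nd_ie_i+\frac1n\sum_{j\in A_M}w_j\{\eta(m_{j(1)})-\eta(m_j)\}.
\]
Sort the sample by $m$. Given all $(z_i,x_i,I_i)$, the $\delta_i$ are independent with success probabilities bounded away from zero. So the longest run of consecutive recipients has length $\Lambda=O_p(\log n)$. The distance from a recipient to its donor is at most $\Gamma$ times the length of the gap between respondents, or between a respondent and an endpoint, in which it lies. These gaps have total length one, so the last term is $O_p(n^{-1}\log n)$.

Suppose that $i$ serves two recipients on the same side of $m_i$, at distances $r<r'<(1+1/\Gamma)r$. A respondent between them would have a smaller score than $i$ at the nearer one, so they belong to the same run. With probability tending to one, all population spacings of $m$ exceed $N^{-3}$. Hence $\max_i|d_i|=O_p\{(1+\Lambda)\log N\}=O_p(\log^2n)$, and $n^{-1-\varepsilon/2}\sum_i|d_i|^{2+\varepsilon}=o_p(1)$. Given all $(z_i,x_i,\delta_i,I_i)$, the first term of the decomposition is fixed and the $e_i$ are independent and centered. Lyapunov's theorem gives the conditional limit $\N(0,V)$ for $n^{-1/2}\sum_id_ie_i$, and Assumption \ref{as:design}(ii) completes the proof.

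\end{document}
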